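\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Xre}{\hat\Xi^{(re)}}
\newcommand{\Xde}{\hat\Xi^{(de)}}

\title{A Short Proof of Bootstrap Validity for Sparse\\
High-Dimensional Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for sparse high-dimensional vector autoregressions can be based on
de-sparsified estimators. Krampe, Kreiss and Paparoditis showed that these
estimators are asymptotically normal and that a model-based bootstrap
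reproduces their distribution. Their proof uses concentration inequalities and
limit theorems for functionally dependent processes. We give a short proof from
Bernstein's inequality for independent variables and the classical martingale
central limit theorem. It also covers tests for growing groups of coefficients,
without quoting a high-dimensional central limit theorem. Some details of the
original formulation need correcting, as we show by examples. In particular,
the bootstrap is consistent in distribution, but need not be consistent in
Mallows' distance.
\end{abstract}

\section{Introduction}

Vector autoregressions are now routinely fitted to systems which have more
components than there are observations. Let $\{X_t\}$ be the causal stationary
solution in $\R^p$ of the VAR($d$) equation
\begin{equation}\label{eq.var}
X_t=\sum_{s=1}^d A^{(s)}X_{t-s}+\eps_t ,
\end{equation}
with i.i.d.\ innovations $\eps_t$ of mean zero and covariance matrix $\Sigma$.
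The dimension, the coefficients and the law of the innovations may all change
with the sample size $n$. Sparse coefficient matrices can be estimated by
regularized methods; see \citet{BM}, \citet{HLL} and \citet{KC}. Confidence
intervals and tests require a correction of the resulting bias, for which the
de-sparsifying device of \citet{ZZ} and \citet{vdG} is the standard tool.

We use the following notation. For a random variable,
$\|\xi\|_{E,q}=(E|\xi|^q)^{1/q}$. For a matrix, $\|B\|_1$, $\|B\|_\infty$,
$\|B\|_2$ and $\|B\|_{\max}$ are the largest absolute column sum, the largest
absolute row sum, the spectral norm and the largest absolute entry. The norm
$\tn B=\max(\|B\|_1,\|B\|_\infty)$ is submultiplicative, is invariant under
transposition and dominates $\|B\|_2$. Coordinate vectors are written $e_j$.
The L\'evy and Kolmogorov distances between the laws of two random variables
are $d_L$ and $d_K$, so that $d_L\le d_K$. For a bootstrap variable the law is
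conditional on the data. Positive constants $c$ and $C$ do not depend on $n$.

\citet{KKP}, henceforth KKP, constructed a de-sparsified estimator for
(\ref{eq.var}) which needs only finitely many moments and no sparsity of the
inverse autocovariance matrix. Their main result is that this estimator is
asymptotically normal and that a bootstrap from the fitted model has the same
limit (their Theorems 1 and 3). Their Theorems 6 and 7 extend it to max-type
tests. All our references are to the arXiv version of that paper. The proofs
compute the functional dependence measures of \citet{Wu05} for several
quadratic functions of the process. They then invoke the Nagaev inequality of
\citet{LXW}, a triangular array extension of a central limit theorem in
\citet{Wu11}, and the Gaussian approximation theorem of \citet{ZW}.

We know of no other proof in this generality. \citet{ZR} and \citet{ZL} assume
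sub-Gaussian or Gaussian innovations and a sparse inverse autocovariance
matrix; the latter authors use the martingale central limit theorem, as we do.
\citet{LZ} study a robust estimator with bounded scores, \citet{KPT} impulse
responses, and \citet{ASW} the mean. Among general Gaussian approximations, the
martingale theorem of \citet{BO} requires a bound on the quadratic variation in
the semidefinite order, and the sharp result of \citet{JPW} requires moments of
order growing like $\log n$.

Our proof rests on three observations. First, at any lag $h$ the products
$\eps_t\eps_{t-h}^\top$ fall into two classes, each consisting of independent
matrices. Summing over lags therefore bounds every sample moment we need by an
inequality for independent vectors. Second, the only properties of the model
which enter are norm bounds that survive a small perturbation. The bootstrap
theorem is thus the limit theorem itself, applied to the fitted model. Third,
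for maxima it suffices to cut the sample into a few long blocks and to restart
the recursion in each. The block sums are then independent and have exactly the
right covariance. By the first observation they are so small in the maximum
norm that the plain third-order Lindeberg argument applies.

The individual devices are known. Splitting a sum into independent classes goes
back to \citet{Hoe}; see also \citet{Jan}. Lemma~\ref{lem.ind} is a variant of
Lemma 8 of \citet{CCK15}, and Lemma~\ref{lem.anti} and its proof follow the
same paper. Lemmas~\ref{lem.plug} and \ref{lem.lin} are shortened forms of
Lemmas 11 and 13 of KKP. Proving bootstrap consistency along deterministic
sequences of models is the method of \citet{Ber}. Replacing the past at the
start of a block appears in \citet{MS} and \citet{JPW}, and exponential
smoothing of a maximum in \citet{Cha} and \citet{CCK13}. Our contribution is to
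combine them so that no theory of functional dependence is needed. All lemmas
are proved below.

We obtain the limit theorem of KKP under their assumptions, with two implicit
conventions spelled out. Their bootstrap statements cannot be proved word for
word, and we depart from them in three respects. We assert convergence in
distribution, which is what their proof gives, in place of convergence in
Mallows' distance. We state as assumptions the rates in the bootstrap world and
the non-degeneracy conditions which their proofs use. For growing groups we add
a logarithmic factor to one rate condition. Examples show that the claim about
Mallows' distance is false, and that neither the bootstrap rates nor a
logarithmic factor can be omitted.

Section 2 describes the estimator and its limiting distribution, and Section 3
the bootstrap and the test. Section 4 contains the examples and Section 5
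concludes. The proofs are in Section~\ref{sec.proofs}. Two appendices deal with
starting values and with thresholding.

\section{De-Sparsified Estimators of the VAR Coefficients}

\subsection{Construction of the estimators}

Put $\Xi=(A^{(1)},\dots,A^{(d)})$ and
$W_t=(X_t^\top,\dots,X_{t-d+1}^\top)^\top$, so that $X_t=\Xi W_{t-1}+\eps_t$.
Let $\A$ be the companion matrix with first block row $\Xi$, and let
$J=(I_p,0,\dots,0)^\top$. Then $W_t=\A W_{t-1}+J\eps_t$, and
\begin{equation}\label{eq.ma}
W_t=\sum_{k\ge0}\A^kJ\eps_{t-k},\qquad
\Gamma=EW_tW_t^\top=\sum_{k\ge0}\A^kJ\Sigma J^\top(\A^k)^\top .
\end{equation}
We write $\Omega=\Gamma^{-1}$. We label the observations $X_{1-d},\dots,X_n$,
so our $n$ is the $n-d$ of KKP. This rescales the statistics by $1+O(1/n)$ and
affects none of the results. Let
\[
S=\frac1n\sum_{t=1}^nW_{t-1}W_{t-1}^\top,\qquad
M=\frac1n\sum_{t=1}^n\eps_tW_{t-1}^\top .
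\]

The construction starts from estimators $\Xre$ and $\hat\Xi$ of $\Xi$, which
may coincide, and a symmetric estimator $\hat\Sigma$ of $\Sigma$. Substituting
$\hat\Xi$ and $\hat\Sigma$ in (\ref{eq.ma}) gives $\hat\A$, $\hat\Gamma$ and
$\hat\Omega=\hat\Gamma^{-1}$. The estimator of KKP is
\begin{equation}\label{eq.de}
\Xde_{jr}=\Xre_{jr}+
\frac{\sum_{t=1}^n(X_t-\Xre W_{t-1})_j\,(\hat\Omega W_{t-1})_r}
     {\sum_{t=1}^n(W_{t-1})_r\,(\hat\Omega W_{t-1})_r},
\qquad j\le p,\quad r\le dp .
\end{equation}
Undefined quantities may be given any value, since they will occur with
probability tending to zero. We study the matrix $D=\sqrt n(\Xde-\Xi)$.

\subsection{Limiting distribution of the estimators}

Let $L=\log(3dp)$, and let $k_1,k_2,k_3\ge1$ and $g\ge cL$ depend on $n$.

\begin{asp}\label{ass1}\leavevmode
\begin{enumerate}[(i)]
\item Each row and each column of $\Xi$ has at most $Ck_1$ non-zero entries,
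and each row of $\Sigma$ has at most $Ck_2$.
\item For some fixed $\lambda<1$ and all $k\ge0$, $\|\A^k\|_2\le C\lambda^k$
and $\tn{\A^k}\le Ck_1\lambda^k$.
\item $\|\Xre-\Xi\|_\infty+\tn{\hat\Xi-\Xi}=O_P(k_1\sqrt{g/n})$.
\item $\tn{\hat\Sigma-\Sigma}=O_P(k_2\sqrt{g/n})$.
\item $\tn\Omega\le Ck_3$.
\item For some fixed $q\ge8$, $\|v^\top\eps_0\|_{E,q}\le C\|v\|_2$ for all $v$.
Moreover,
\[
p\le Cn^{q/4-1}L^{q/4}\qquad\text{and}\qquad
\rho_n:=k_1^5k_2k_3^2\,g/\sqrt n\to0 .
\]
\end{enumerate}
\end{asp}

This is Assumption 1 of KKP in stacked notation. Part (ii) forces $d$ to be
bounded, because $\|\A^{d-1}\|_2\ge1$. We have made two conventions explicit.
The moment bound is uniform, as in their Lemma 15. Also, $g$ is at least of
order $\log p$. This holds for the rates they discuss and is used at the end of
the proof of their Lemma 13. Example 4 shows that the theorem fails without it.

Let $Z$ be a centered Gaussian $p\times dp$ matrix with
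$\cov(Z_{jr},Z_{is})=\Sigma_{ji}\Omega_{rs}$. Put
$\sigma_{jr}^2=\Sigma_{jj}\Omega_{rr}$ and
$\hat\sigma_{jr}^2=\hat\Sigma_{jj}\hat\Omega_{rr}$.

\begin{thm}\label{thm.clt}
Let Assumption~\ref{ass1} hold and fix $\nu\ge1$. For $i\le\nu$ let indices
$(j_i,r_i)$ and numbers $\tau_i\ge c$, all of which may depend on $n$, be such
that the covariance matrix of $(Z_{j_ir_i}/\tau_i)_{i\le\nu}$ converges to a
matrix $\Lambda$. Then
\[
(D_{j_ir_i}/\tau_i)_{i\le\nu}\ \Rightarrow\ \mathcal N(0,\Lambda).
\]
\end{thm}

The case $\nu=1$, $\tau_1=1$ is Theorem 1 of KKP. The choice
$\tau_1=\sigma_{jr}$ covers standard errors which do not converge.

\section{Validity of the Model-Based Bootstrap}

\subsection{Bootstrapping the estimators}

The procedure of KKP, which presupposes that $\hat\Sigma$ is positive
semidefinite, runs as follows.
\begin{enumerate}
\item[] {\it Step 1:} Draw independent vectors $\eps_t^*$ from
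$\mathcal N(0,\hat\Sigma)$.
\item[] {\it Step 2:} Run the recursion $X_t^*=\hat\Xi W_{t-1}^*+\eps_t^*$.
\item[] {\it Step 3:} Recompute all estimators from the pseudo series, marking
them by a star, and put $D^*=\sqrt n(\hat\Xi^{*(de)}-\hat\Xi)$.
\end{enumerate}
In Step 2 we take the stationary solution. Appendix A shows that one may
equally start from zero or from observed values.

Assumption~\ref{ass1} does not constrain the initial estimators on samples from
the fitted model; see Example 2. Parts (iii) and (iv) must therefore be
understood to cover such samples too.

\begin{asp}\label{ass2}
Under the joint law of the data and the pseudo data,
\[
\|\hat\Xi^{*(re)}-\hat\Xi\|_\infty+\tn{\hat\Xi^*-\hat\Xi}=O_P(k_1\sqrt{g/n}),
\qquad \tn{\hat\Sigma^*-\hat\Sigma}=O_P(k_2\sqrt{g/n}).
\]
\end{asp}

KKP use these bounds in the proof of their Theorem 3. They derive them for
thresholded estimators from rates which are assumed for two pilot estimators.
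Appendix B gives a short version of that derivation.

\begin{thm}\label{thm.boot}
Under Assumptions~\ref{ass1} and \ref{ass2}, the conclusion of
Theorem~\ref{thm.clt} holds in probability for the conditional law of $D^*$,
with the same $\Lambda$. For any indices $(j,r)$, which may depend on $n$,
\[
d_L(D_{jr},D^*_{jr})=o_P(1).
\]
If $\sigma_{jr}\ge c$, then also
$d_K(D_{jr},D^*_{jr})+
d_K(D_{jr}/\hat\sigma_{jr},D^*_{jr}/\hat\sigma^*_{jr})=o_P(1)$.
\end{thm}

This corresponds to Theorem 3 and Corollary 4 of KKP, which are stated in
Mallows' distance $d_2$. Convergence in $d_2$ also requires control of second
moments. Their proof does not supply it, and Example 1 shows that it can fail.

\subsection{Testing groups of coefficients}

Let $G$ be a non-empty set of index pairs, which may depend on $n$, and put
$\ell=\log(3|G|)$. The hypothesis $H_0$ is that $\Xi_{jr}=0$ for all
$(j,r)\in G$. The test statistic and its bootstrap version are
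\[
T_n=\max_{(j,r)\in G}\frac{\sqrt n\,|\Xde_{jr}|}{\hat\sigma_{jr}},\qquad
T_n^*=\max_{(j,r)\in G}\frac{\sqrt n\,|\hat\Xi^{*(de)}_{jr}|}{\hat\sigma^*_{jr}} .
\]
The matrix $\hat\Xi$ in Step 2 and in Assumption~\ref{ass2} is now any
estimator which vanishes on $G$ and satisfies Assumption~\ref{ass1}(iii). Under
$H_0$, setting the entries in $G$ of the unrestricted estimator to zero
produces one.

\begin{thm}\label{thm.test}
Let $H_0$ and Assumptions~\ref{ass1} and \ref{ass2} hold, and let
$\sigma_{jr}\ge c$ on $G$. Then $d_K(T_n,T_n^*)=o_P(1)$ in each of the
following cases:
\begin{enumerate}[(a)]
\item $|G|$ is bounded;
\item $\|\Omega\|_2\le C$ and $\rho_n\ell^{3/2}\to0$;
\item $\|\Omega\|_2+\|\Sigma^{-1}\|_2\le C$ and $\rho_n\ell^{1/2}\to0$.
\end{enumerate}
\end{thm}

Case (a) is Theorem 6 of KKP, and cases (b) and (c) correspond to their Theorem
7. They use the lower bound on $\sigma_{jr}$ in the proof of their Lemma 13,
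and the bound on $\|\Omega\|_2$ in the proof of their Lemma 8. The powers of
$\ell$ do not appear in their statement, unless one absorbs them into $g$,
which they allow to differ between expressions. Example 3 shows that the power
in (c) cannot be lowered. We do not claim this for (b).

\section{Examples}

Throughout this section $d=1$, $p=n$, $q=8$ and $\Xi=0$, and the coordinates of
$\eps_t$ are independent random signs. Thus $\Sigma=\Omega=I_p$. Unless stated
otherwise, $k_1=k_2=k_3=1$ and $g=L$. We take $\hat\Xi=0$ and
$\hat\Sigma=I_p-\theta(e_1e_2^\top+e_2e_1^\top)$ with $0<\theta<1$, and we let
every row of $\Xre$ equal $\eta e_2^\top$. Then (\ref{eq.de}) becomes
\begin{equation}\label{eq.ex}
D_{j1}=\sqrt n\,
\frac{M_{j1}+\theta M_{j2}-\eta(S_{21}+\theta S_{22})}{S_{11}+\theta S_{12}},
\end{equation}
and likewise with stars. Write $x_1,x_2\in\R^n$ for the first two lagged
coordinate series of the pseudo data, and $u=x_1+\theta x_2$.

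\medskip\noindent{\bf Example 1 (Mallows' distance):}
Let $\theta=n^{-1/2}$ and $\eta=0$. Both assumptions hold. For each $n$ the
variable $D_{31}$ is bounded, since its denominator is at least $1-\theta$.
Integrating out the third coordinate series of the pseudo data gives
$E^*(D^*_{31})^2=nE^*[\|u\|_2^2/(u^\top x_1)^2]$. This is infinite, because
$u^\top x_1$ is a non-degenerate normal variable given $u$. Hence
$d_2(D_{31},D^*_{31})=\infty$ for every $n\ge3$.

\medskip\noindent{\bf Example 2 (rates in the bootstrap world):}
Keep $\theta=n^{-1/2}$. Let $\eta=0$ if all entries of the sample are $\pm1$,
and $\eta=1$ otherwise. Assumption~\ref{ass1} holds and
$D_{31}\Rightarrow\mathcal N(0,1)$. In the bootstrap world $\eta=1$, and $u$,
$x_2$ and the third series are independent. So (\ref{eq.ex}) gives
$D^*_{31}\Rightarrow\mathcal N(0,2)$.

\medskip\noindent{\bf Example 3 (the logarithmic factor):}
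Choose $g$ such that $\rho_n=g/\sqrt n\to0$ but $\rho_n\sqrt{\log n}\to\infty$,
and put $\theta=\sqrt{g/n}$. Let $\eta=\theta$ if all entries of the sample are
$\pm1$, and $\eta=0$ otherwise. Both assumptions hold. Take
$G=\{(j,1):j\ge3\}$. The largest modulus of $|G|$ independent standard normal
variables is $m_n+O_P(1/\sqrt{\log n})$ for some constants $m_n$. Given $x_1$
and $x_2$, the $D^*_{j1}/\hat\sigma^*_{j1}$ are independent centered normal
with common variance $1+O_P(n^{-1/2})$. Hence $P^*(T_n^*>m_n+\rho_n/2)\to0$.

For the data, (\ref{eq.ex}) gives
$D_{j1}/\hat\sigma_{j1}=\sqrt nM_{j1}-\rho_n+O_P(n^{-1/5})$ uniformly on $G$.
By Lemma~\ref{lem.gauss} below,
$\max_{j\ge3}\sqrt n|M_{j1}|=m_n+o_P(\rho_n)$. By symmetry this maximum is
attained at a non-positive $M_{j1}$ with probability at least $1/2$. Thus
$P(T_n>m_n+\rho_n/2)\ge1/2-o(1)$, and the bootstrap is inconsistent.

\medskip\noindent{\bf Example 4 (the lower bound on $g$):}
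Let $g=\log\log p$, $\theta=(\log n)^{-1/4}$, $k_2=\theta\sqrt n$ and $\eta=0$.
In $\hat\Sigma$, replace the index $2$ by an index $r\ge2$ which maximizes
$|M_{3r}|$. Conditions (i) to (vi) hold. However, by (\ref{eq.ex}) and
Lemma~\ref{lem.gauss}, $|D_{31}|$ is of order $\theta\sqrt{\log n}$, which
tends to infinity.

\section{Conclusions}

The distribution theory of the de-sparsified VAR estimator follows from
elementary results for independent variables and martingales. One maximal
inequality controls the remainder of the estimator, the conditional variance of
its leading term, and the third moments in Lindeberg's method. Since the fitted
model satisfies the same norm bounds as the true one, the bootstrap needs no
separate limit theorem.

\section{Proofs}\label{sec.proofs}

We quote two classical results.

{\it Bernstein's inequality} \citep[Theorem 2.10]{BLM}. Let $\xi_t$ be
independent and centered, with $|\xi_t|\le b$ and $\sum E\xi_t^2\le v$. Then
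$P(|\sum\xi_t|>\sqrt{2vx}+bx)\le2e^{-x}$ for $x>0$. Boundedness may be replaced
by $\sum E|\xi_t|^k\le k!\,vb^{k-2}/2$ for all $k\ge3$.

{\it The martingale central limit theorem} \citep[Corollary 3.1]{HH}. Let
$\xi_{nt}$ be a martingale difference array. If its conditional variances have
a sum converging in probability to a constant $v$, and
$\sum_tE\xi_{nt}^4\to0$, then $\sum_t\xi_{nt}\Rightarrow\mathcal N(0,v)$.

\medskip
Assumption~\ref{ass1} implies
\begin{equation}\label{eq.work}
\begin{gathered}
\sum_{k\ge0}\|\A^k\|_2\le C,\qquad \|v^\top\eps_0\|_{E,q}\le C\|v\|_2,\\
\sum_{k\ge0}\tn{\A^k}\le Ck_1,\qquad \tn\Sigma\le Ck_2,\qquad \tn\Omega\le Ck_3 .
\end{gathered}
\end{equation}
The lemmas of this section and the proof of Theorem~\ref{thm.clt} use
Assumption~\ref{ass1} only through (\ref{eq.work}), the rates (iii) and (iv),
and the two growth conditions in (vi). By (\ref{eq.ma}) and (\ref{eq.work}),
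$\|v^\top W_t\|_{E,q}\le C\|v\|_2$ and $\|\Sigma\|_2+\|\Gamma\|_2\le C$. Put
$\delta_n=k_1^4k_2k_3^2\sqrt{g/n}$. The growth conditions give
\begin{equation}\label{eq.growth}
L\le C\log n,\qquad (np)^{2/q}\le C\sqrt{nL},\qquad
k_1k_3\sqrt g\le Cn^{1/4},\qquad \delta_n\sqrt L\le C\rho_n .
\end{equation}

\begin{lem}\label{lem.ind}
Let $U_1,\dots,U_m$ be independent centered vectors in $\R^N$ whose coordinates
have variance at most $s^2$. If $\sum_tE\|U_t\|_\infty^a\le B^a$ for some
$a\ge3$ and $B>0$, then
\[
\Big\|\,\big\|\textstyle\sum_tU_t\big\|_\infty\Big\|_{E,3}
\le C\big(s\sqrt{m\log(3N)}+B\log(3N)\big).
\]
\end{lem}

\begin{proof}
Let $U_t'=U_t\ind\{\|U_t\|_\infty\le B\}$ and $\xi_t=\|U_t-U_t'\|_\infty$. Then
\[
\big\|\textstyle\sum_tU_t\big\|_\infty\le
\big\|\sum_t(U_t'-EU_t')\big\|_\infty+\sum_t(\xi_t+E\xi_t).
\]
Put $y=x+\log(3N)$. By Bernstein's inequality and a union bound, the first term
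on the right exceeds $s\sqrt{2my}+2By$ with probability at most $e^{-x}$.
Integration over $x>0$ gives the required bound for it. Each $\xi_t$ is either
zero or larger than $B$, so $\sum_tE\xi_t^k\le B^k$ for $k=1,2,3$. Expanding
the cube and using independence gives $E(\sum_t\xi_t)^3\le5B^3$.
\end{proof}

\begin{lem}\label{lem.max}
Let $\mathcal U\subset\R^p$ and $\mathcal V\subset\R^{dp}$ each consist of at
most $N$ vectors of Euclidean norm at most one. For every $m\ge1$,
\begin{align}
\Big\|\max_{u\in\mathcal U,\,v\in\mathcal V}
\Big|\sum_{t=1}^mu^\top\eps_tW_{t-1}^\top v\Big|\Big\|_{E,3}
&\le C\big(\sqrt{m\log(3N)}+(mN^2)^{1/q}\log(3N)\big),\label{eq.maxM}\\
\Big\|\max_{v,w\in\mathcal V}
\Big|\sum_{t=1}^mv^\top(W_{t-1}W_{t-1}^\top-\Gamma)w\Big|\Big\|_{E,3}
&\le C\big(\sqrt{m\log(3N)}+(mN)^{2/q}\log(3N)\big).\label{eq.maxS}
\end{align}
In particular, $\|M\|_{\max}=O_P(\sqrt{L/n})$ and
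$\|S-\Gamma\|_{\max}=O_P(L^{3/2}/\sqrt n)$.
\end{lem}

\begin{proof}
Fix a lag $h\ge0$, and let $u$ and $u'$ each range over at most $N$ points of
the unit ball of $\R^p$. Let $U_t$ be the vector of the centered products
$(u^\top\eps_t)(u'^\top\eps_{t-h})$. Its coordinates have bounded variance, and
$E\max_u|u^\top\eps_t|^q\le CN$.

If $h=0$, the $U_t$ are independent, and $E\|U_t\|_\infty^{q/2}\le CN$ by the
Cauchy--Schwarz inequality. Lemma~\ref{lem.ind} bounds $\sum_{t\le m}U_t$ by
the right side of (\ref{eq.maxS}).

If $h\ge1$, the two factors are independent, so $E\|U_t\|_\infty^q\le CN^2$.
Distinct terms $U_t$ and $U_{t'}$ share an innovation only if $|t-t'|=h$.
Hence the terms with $\lfloor t/h\rfloor$ even are independent, and so are
those with $\lfloor t/h\rfloor$ odd. Lemma~\ref{lem.ind}, applied to each
class, bounds the sum by the right side of (\ref{eq.maxM}), which is the
smaller of the two bounds.

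Now insert
$v^\top W_{t-1}=\sum_k(v^\top\A^kJ)\eps_{t-1-k}$, where the $k$th coefficient
vector has norm at most $\|\A^k\|_2$. Minkowski's inequality multiplies the
above bounds by $\sum_k\|\A^k\|_2$ in (\ref{eq.maxM}), where only lags $h\ge1$
occur, and by its square in (\ref{eq.maxS}). For the last assertion take
coordinate vectors and $m=n$, and use (\ref{eq.growth}), which gives
$(np^2)^{1/q}\le Cn^{-1/q}\sqrt{nL}$.
\end{proof}

\begin{lem}\label{lem.plug}
We have $\sum_k\tn{\hat\A^k-\A^k}=o_P(1)$,
$\tn{\hat\Gamma-\Gamma}=O_P(\delta_n/k_3^2)$ and
$\tn{\hat\Omega-\Omega}=O_P(\delta_n)$. Furthermore,
\begin{equation}\label{eq.cov}
\max_{j,i,r,s}|\hat\Sigma_{ji}\hat\Omega_{rs}-\Sigma_{ji}\Omega_{rs}|
=O_P(\delta_n).
\end{equation}
\end{lem}

\begin{proof}
In a Banach algebra, if $\|x^{-1}\|\,\|y-x\|\le1/2$, then by the Neumann series
$y$ is invertible and
\begin{equation}\label{eq.neu}
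\|y^{-1}-x^{-1}\|\le2\|x^{-1}\|^2\|y-x\| .
\end{equation}
Consider matrix power series $\sum_kB_kz^k$ with norm $\sum_k\tn{B_k}$. The
inverses of $x=I-z\A$ and $y=I-z\hat\A$ have coefficients $\A^k$ and
$\hat\A^k$, so (\ref{eq.neu}) gives
\[
\sum_k\tn{\hat\A^k-\A^k}=O_P(k_1^3\sqrt{g/n})=o_P(1).
\]
In the series (\ref{eq.ma}) for $\Gamma$, replace the factors $\A^k$, $\Sigma$
and $(\A^k)^\top$ by their estimators one at a time. Each replacement costs
$O_P(k_1^4k_2\sqrt{g/n})=O_P(\delta_n/k_3^2)$. Next apply (\ref{eq.neu}) to the
matrices $x=\Gamma$ and $y=\hat\Gamma$. Finally, the left side of
(\ref{eq.cov}) is at most
$\tn{\hat\Sigma-\Sigma}\,\tn{\hat\Omega}+\|\Sigma\|_2\tn{\hat\Omega-\Omega}$.
\end{proof}

\begin{lem}\label{lem.lin}
Let $Y=\sqrt nM\Omega$ and $Q=S\hat\Omega-I$. Then
$(1+Q_{rr})D_{jr}=Y_{jr}+R_{jr}$ for all $j$ and $r$, where
\[
\sqrt L\,\|Q\|_{\max}+\|R\|_{\max}=O_P(\rho_n+n^{-1/5}).
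\]
\end{lem}

\begin{proof}
Put $\Delta=\Xre-\Xi$. Equation (\ref{eq.de}) reads
$D_{jr}/\sqrt n=\Delta_{jr}+(M\hat\Omega-\Delta-\Delta Q)_{jr}/(1+Q_{rr})$.
Hence
\[
R_{jr}=\sqrt n\big(M(\hat\Omega-\Omega)\big)_{jr}
-\sqrt n\sum_{s\ne r}\Delta_{js}Q_{sr} .
\]
By Lemmas~\ref{lem.max} and \ref{lem.plug}, the first term is
$O_P(\sqrt L\delta_n)=O_P(\rho_n)$, uniformly in $j$ and $r$. By (iii), the
second is $O_P(k_1\sqrt g)\|Q\|_{\max}$. Since $Q=(S-\hat\Gamma)\hat\Omega$,
the same lemmas and (\ref{eq.growth}) give
\begin{align*}
k_1\sqrt g\,\|Q\|_{\max}
&\le k_1\sqrt g\,\tn{\hat\Omega}
\big(\|S-\Gamma\|_{\max}+\tn{\hat\Gamma-\Gamma}\big)\\
&=O_P(n^{-1/4}L^{3/2}+\rho_n).
\end{align*}
As $\sqrt L\le Ck_1\sqrt g$, both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.clt}]
The variables
$Y_{jr}=n^{-1/2}\sum_t(\eps_t)_j(\Omega W_{t-1})_r$ are sums of martingale
differences, and $\|\Omega e_r\|_2\le Ck_3$. The fourth moments of the summands
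add up to $O(k_3^4/n)=o(1)$. The conditional covariances of the summands of
$Y_{jr}$ and $Y_{is}$ add up to
\[
\Sigma_{ji}(\Omega S\Omega)_{rs}=\Sigma_{ji}\Omega_{rs}+O_P(k_3^2/\sqrt n)
=\Sigma_{ji}\Omega_{rs}+o_P(1),
\]
by (\ref{eq.maxS}) with $N=2$. The martingale central limit theorem and the
Cram\'er--Wold device give
$(Y_{j_ir_i}/\tau_i)_{i\le\nu}\Rightarrow\mathcal N(0,\Lambda)$.
Lemma~\ref{lem.lin} and Slutsky's lemma transfer this to $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.boot}]
Multiply $g$ by a factor which tends to infinity so slowly that the conditions
on $\rho_n$ remain true. The bounds in (iii), (iv) and Assumption~\ref{ass2}
then hold as plain inequalities with probability tending to one. By Markov's
inequality there are sets $\mathcal D_n$ of samples, with
$P(\mathcal D_n)\to1$, and numbers $\alpha_n\to0$ with the following property.
On $\mathcal D_n$ the bounds in (iii) and (iv) hold, and those in
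Assumption~\ref{ass2} fail with conditional probability at most $\alpha_n$.

Choose one sample from each $\mathcal D_n$. The fitted models then form a
deterministic sequence of Gaussian VAR models. This sequence satisfies
(\ref{eq.work}), by (iv), Lemma~\ref{lem.plug} and the inequality
$\|\cdot\|_2\le\tn\cdot$. In these models the starred estimators satisfy (iii)
and (iv). So Theorem~\ref{thm.clt} applies to them, and by (\ref{eq.cov}) the
limit $\Lambda$ is unchanged. Since the samples were arbitrary, the convergence
is uniform over $\mathcal D_n$, and hence holds in probability.

For the remaining claims we may pass to a subsequence on which either
$\sigma_{jr}\to0$ or $\sigma_{jr}\ge c$. In the first case take $\tau_1=1$;
both laws converge to the point mass at zero. In the second take
$\tau_1=\sigma_{jr}$; both standardized laws converge to $\mathcal N(0,1)$. So
do the studentized laws, by (\ref{eq.cov}) in the true and in the fitted model.
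Convergence to a continuous distribution function is uniform, and $d_K$ is
invariant under scaling.
\end{proof}

Two more lemmas are needed for growing groups. Write
$Y^\circ=(Y_{jr}/\sigma_{jr})_{(j,r)\in G}$ and
$Z^\circ=(Z_{jr}/\sigma_{jr})_{(j,r)\in G}$.

\begin{lem}\label{lem.anti}
The variable $\|Z^\circ\|_\infty$ has a density bounded by $C\sqrt\ell$.
\end{lem}

\begin{proof}
List the coordinates of $Z^\circ$ and their negatives as $\xi_1,\xi_2,\dots$,
omitting almost sure repetitions, so that ties have probability zero. Put
$c_{ik}=E\xi_i\xi_k\le1$. Conditioning on the variable which attains the
maximum shows that the density is $\varphi(x)F(x)$, where $\varphi=\Phi'$ is
the standard normal density and
\[
F(x)=\sum_iP\big(\xi_k-c_{ik}\xi_i\le(1-c_{ik})x\ \text{ for all }k\big).
\]
Since $F$ is non-decreasing, for $x\ge0$ we have
\[
F(x)(1-\Phi(x))\le P(\|Z^\circ\|_\infty>x)\le\min(1,2|G|e^{-x^2/2}).
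\]
Now use $\varphi(x)\le(1+x)(1-\Phi(x))$.
\end{proof}

\begin{lem}\label{lem.gauss}
If $\|\Omega\|_2\le C$ and $\sigma_{jr}\ge c$ on $G$, then
$d_K(\|Y^\circ\|_\infty,\|Z^\circ\|_\infty)\to0$.
\end{lem}

\begin{proof}
We have $Y^\circ_{jr}=n^{-1/2}\sum_tu_j^\top\eps_tW_{t-1}^\top v_r$, where
$u_j=e_j/\sqrt{\Sigma_{jj}}$ and $v_r=\Omega e_r/\sqrt{\Omega_{rr}}$. These
vectors have bounded norm for $(j,r)\in G$, because
$\Sigma_{jj}\ge c^2/\|\Omega\|_2$ and $\|v_r\|_2^2\le\|\Omega\|_2$.

Cut $\{1,\dots,n\}$ into $K=\lceil n^{1/q}\rceil$ intervals of length at most
$2n/K$. For each interval $\{a+1,\dots,b\}$ draw a fresh independent copy
$W_a'$ of $W_a$, and restart the recursion from it with the same innovations.
This replaces $W_{t-1}$ by $W_{t-1}+\A^{t-1-a}(W_a'-W_a)$. Let $V_1,\dots,V_K$
be the contributions of the intervals to $Y^\circ$ after this change. They are
independent, and each has the same law as before the change. The original
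contributions are uncorrelated, so $\sum_k\cov(V_k)=\cov(Z^\circ)$.

Bounding a maximum by the $\ell_q$ norm gives
$E\max_j|u_j^\top\eps_t|\le Cp^{1/q}$ and
$E\max_r|v_r^\top\A^i(W_a'-W_a)|\le Cp^{1/q}\|\A^i\|_2$. For $t>a$ these two
maxima are independent. Hence, by (\ref{eq.work}) and (\ref{eq.growth}),
\begin{equation}\label{eq.couple}
E\Big\|Y^\circ-\sum_kV_k\Big\|_\infty\le CKp^{2/q}/\sqrt n\le C\sqrt L\,n^{-1/q}.
\end{equation}
Moreover, (\ref{eq.maxM}) and (\ref{eq.growth}) give
\begin{equation}\label{eq.third}
E\|V_k\|_\infty^3\le C\big(\sqrt{L/K}+L^{3/2}n^{-1/q}\big)^3\le C(L/K)^{3/2}.
\end{equation}
A centered Gaussian vector with the covariance of $V_k$ obeys the same bound,
since its coordinates have variance at most $2/K$.

For $x\in\R$ and $\beta=\log^3n$ define, on $\R^G$,
\[
f=e^{-\psi},\qquad
\psi(y)=\sum_{i\in G}\big(e^{\beta(y_i-x)}+e^{\beta(-y_i-x)}\big).
\]
Put $\gamma=1/\log n$. Since $|G|\le dp^2\le n^C$, we have, uniformly in $x$
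and $y$,
\begin{equation}\label{eq.sand}
\ind\{\|y\|_\infty\le x-\gamma\}-o(1)\le f(y)
\le\ind\{\|y\|_\infty\le x+\gamma\}+o(1).
\end{equation}
The derivatives in a direction $h$ satisfy
$|\partial_h^k\psi|\le(\beta\|h\|_\infty)^k\psi$. Therefore
$|\partial_hf|\le\beta\|h\|_\infty$ and
\[
|\partial_h^3f|\le(\beta\|h\|_\infty)^3(\psi+3\psi^2+\psi^3)e^{-\psi}
\le4(\beta\|h\|_\infty)^3 .
\]
In $Ef(\sum_kV_k)$, replace the $V_k$ one at a time by independent centered
Gaussian vectors with the same covariances. In each step the Taylor terms of
order at most two cancel. With (\ref{eq.couple}) and (\ref{eq.third}) we obtain
\[
\sup_x|Ef(Y^\circ)-Ef(Z^\circ)|
\le C\beta\sqrt L\,n^{-1/q}+C\beta^3L^{3/2}K^{-1/2}\to0 .
\]
By (\ref{eq.sand}) and Lemma~\ref{lem.anti}, the Kolmogorov distance is at most
$C\gamma\sqrt\ell+o(1)$. This tends to zero because $\ell\le2L\le C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.test}]
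Under $H_0$ we have $T_n=\max_G|D_{jr}|/\hat\sigma_{jr}$, and likewise with
stars. In case (a), pass to a subsequence on which $|G|$ is constant and
$\cov(Z^\circ)$ converges. By Theorems~\ref{thm.clt} and \ref{thm.boot} and by
(\ref{eq.cov}), $T_n$ and $T_n^*$ have the same continuous limit law.

In cases (b) and (c), (\ref{eq.maxM}) gives $\|Y^\circ\|_\infty=O_P(\sqrt L)$.
By Lemma~\ref{lem.lin} and (\ref{eq.cov}),
\[
T_n=\|Y^\circ\|_\infty+O_P(\rho_n+n^{-1/5})=\|Y^\circ\|_\infty+o_P(\ell^{-1/2}).
\]
Lemmas~\ref{lem.anti} and \ref{lem.gauss} now give
$d_K(T_n,\|Z^\circ\|_\infty)\to0$. Fix a sequence of fitted models as in the
proof of Theorem~\ref{thm.boot}. By Lemma~\ref{lem.plug} they satisfy the
hypotheses of Lemma~\ref{lem.gauss} as well. Hence
$d_K(T_n^*,\|\hat Z^\circ\|_\infty)\to0$, where $\hat Z^\circ$ is defined like
$Z^\circ$ from the matrices $\hat\Sigma$ and $\hat\Omega$ of the fitted model.

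It remains to compare the two Gaussian vectors. Realize them through
$Z=\Sigma^{1/2}\Theta\Omega^{1/2}$ and
$\hat Z=\hat\Sigma^{1/2}\Theta\hat\Omega^{1/2}$, with one matrix $\Theta$ of
independent standard normal entries. The coordinates of $Z^\circ-\hat Z^\circ$
have standard deviation at most $C\omega$, where
\[
\omega=\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_2+\|\hat\Omega^{1/2}-\Omega^{1/2}\|_2 .
\]
So $E\|Z^\circ-\hat Z^\circ\|_\infty\le C\omega\sqrt\ell$, and by
Lemma~\ref{lem.anti} it suffices that $\omega\ell\to0$.

We use a standard bound for square roots. Let $B_1$ and $B_2$ be positive
semidefinite, and let $v$ be a unit eigenvector of $B_1^{1/2}-B_2^{1/2}$ with
eigenvalue $\mu$. Then
\[
\|B_1-B_2\|_2\ge|v^\top(B_1-B_2)v|=|\mu|\,v^\top(B_1^{1/2}+B_2^{1/2})v
\ge|\mu|\max\big(|\mu|,\lambda_{\min}(B_1)^{1/2}\big).
\]
Thus $\omega\le C\sqrt{\delta_n}$ in case (b). In case (c) we get
$\omega\le C\delta_n$, as $\lambda_{\min}(\Omega)=1/\|\Gamma\|_2\ge c$. Since
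$\delta_n\le C\rho_n/\sqrt\ell$, the product $\omega\ell$ is at most
$C(\rho_n\ell^{3/2})^{1/2}$ in the first case and at most $C\rho_n\ell^{1/2}$
in the second.
\end{proof}

\begin{center}{\large\bf Appendix A: Starting values}\end{center}

Suppose that Step 2 starts at a time $t_0\le0$ from a vector with
$\|W^*_{t_0}\|_\infty=O_P(p^{1/q})$. This includes zero and the observed $W_0$.
Let $\tilde W_t$ be the stationary solution with the same pseudo innovations,
and let $\tilde M$ and $\tilde S$ be its sample moments. Then
$W_t^*=\tilde W_t+\hat\A^{t-t_0}h$ with $h=W^*_{t_0}-\tilde W_{t_0}$. By
(\ref{eq.growth}), $\|h\|_\infty\le H:=n^{1/4-1/(2q)}$ with probability tending
to one. We add this to the conditional bounds which define $\mathcal D_n$.

The Gaussian vectors $\eps_t^*$ and $\tilde W_t$ have expected maximum norm
$O(\sqrt L)$, and $\sum_k\tn{\hat\A^k}\le Ck_1$. Hence
\[
\|M^*-\tilde M\|_{\max}=O_P(k_1H\sqrt L/n),\qquad
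\|S^*-\tilde S\|_{\max}=O_P(k_1^2H^2/n).
\]
The first bound is $o_P(\sqrt{L/n})$. The second is $O_P(\delta_n/k_3^2)$, the
order of the error of $\hat\Gamma$ to which it is added in
Lemma~\ref{lem.lin}. That lemma therefore remains valid. By (\ref{eq.growth}),
its leading term differs from the stationary one by
\[
O_P(k_1k_3H\sqrt{L/n})=O_P(n^{-1/(2q)})=o_P(\ell^{-1/2}),
\]
uniformly in the indices. So Theorems~\ref{thm.boot} and \ref{thm.test} hold
unchanged.

\begin{center}{\large\bf Appendix B: Thresholded estimators}\end{center}

KKP combine two pilot estimators, an adaptive lasso and a regularized
Yule--Walker estimator. Let $B^{(1)}$ and $B^{(2)}$ be any two pilots computed
from the pseudo series, let $0<a_n\le C\sqrt{g/n}$, and put
\[
\hat\Xi^*_{jr}=B^{(1)}_{jr}\,
\ind\big\{\min(|B^{(1)}_{jr}|,|B^{(2)}_{jr}|)\ge a_n\big\}.
\]
Let $\hat\Xi^{*(re)}$ be $B^{(1)}$ or $\hat\Xi^*$. Let $\tilde\Sigma^*$ be the
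sample covariance matrix of the residuals $X_t^*-\hat\Xi^*W^*_{t-1}$. Obtain
$\hat\Sigma^*$ from it by deleting the entries of modulus less than
$b_n=C_0\sqrt{L/n}$. The next lemma takes the place of Lemmas 12 and 14 of KKP
and, like them, follows the idea of \citet{BL}. Its pilot rates are those
assumed in their Lemma 12, with the entrywise rate imposed on both pilots,
since either pilot can delete an entry.

\begin{lem}
Let Assumption~\ref{ass1} hold, let $p\to\infty$ and let $C_0$ be large enough.
If
\[
\max_{i=1,2}\|B^{(i)}-\hat\Xi\|_{\max}=O_P(a_n),\qquad
\|B^{(1)}-\hat\Xi\|_\infty+\|B^{(2)}-\hat\Xi\|_1=O_P(k_1a_n),
\]
then Assumption~\ref{ass2} holds.
\end{lem}

\begin{proof}
Write $\kappa a_n$ for the largest entrywise error of the pilots. For $i=1,2$,
\[
|\hat\Xi^*_{jr}-\hat\Xi_{jr}|\le(1+\kappa)
\big(\min(|\hat\Xi_{jr}|,a_n)+|B^{(i)}_{jr}-\hat\Xi_{jr}|\big).
\]
Indeed, a deleted entry has error $|\hat\Xi_{jr}|\le(1+\kappa)a_n$. A retained
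entry has error at most $\kappa a_n$, while the last bracket is at least $a_n$.
By (i), the sum of $\min(|\hat\Xi_{jr}|,a_n)$ along any row or column is at
most $Ck_1a_n+\tn{\hat\Xi-\Xi}$. Summing along rows with $i=1$ and along
columns with $i=2$ gives the first bound of Assumption~\ref{ass2}.

The fitted model satisfies (\ref{eq.work}) whether or not Assumption~\ref{ass2}
holds. So Lemma~\ref{lem.max} gives $\|M^*\|_{\max}=O_P(\sqrt{L/n})$ and
$\|S^*\|_{\max}=O_P(1)$. Put $\zeta=\|\hat\Xi^*-\hat\Xi\|_\infty$, and let
$\bar\eps^*$ be the mean of the pseudo innovations. Expanding the residuals
shows that the entries of $\tilde\Sigma^*$ and
$n^{-1}\sum_t\eps_t^*\eps_t^{*\top}$ differ by at most
\[
2\zeta\|M^*\|_{\max}+3\zeta^2\|S^*\|_{\max}+2\|\bar\eps^*\|_\infty^2
=O_P(k_1^2g/n)=o_P(b_n).
\]
Products of two Gaussian variables with bounded variances satisfy the moment
condition in Bernstein's inequality. A union bound therefore gives
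$\|\tilde\Sigma^*-\hat\Sigma\|_{\max}\le b_n/2$ with probability tending to
one. On this event,
$|\hat\Sigma^*_{ji}-\hat\Sigma_{ji}|\le2\min(|\hat\Sigma_{ji}|,b_n)$. By (i),
the row sums of the right side are at most $Ck_2b_n+2\tn{\hat\Sigma-\Sigma}$,
which gives the second bound.
\end{proof}

\end{document}
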